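\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,esint}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ld}{\mathcal{L}^d}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[An exact a.e.\ Chow-Rashevskii theorem]{An exact, almost everywhere Chow-Rashevskii theorem for DiPerna-Lions flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many $W^{1,1}_{loc}$ vector fields on $\R^d$ with locally bounded divergence and at most linear growth. Suppose that some of their iterated Lie brackets, formed under integrability conditions of DiPerna-Lions type, belong to $W^{1,1}_{loc}$ and span $\R^d$ outside an $\Hd$-negligible set. We prove that any two points of a set of full measure are then joined exactly by finitely many arcs of the regular Lagrangian flows. For two fields in $\R^3$ which are moreover in $W^{1,2}_{loc}$, the assumption on the brackets may be replaced by a locally uniform positive lower bound on $\det(X_1,X_2,[X_1,X_2])$.
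\end{abstract}

\keywords{Chow-Rashevskii theorem, H\"ormander condition, exact controllability, Sobolev vector fields, regular Lagrangian flows}

\maketitle

\section{Introduction}

By the theorem of Chow~\cite{Chow} and Rashevskii~\cite{Rash}, any two points of a connected manifold are joined by finitely many arcs of integral curves of given smooth vector fields $X_1,\ldots,X_k$, provided that these fields and their iterated Lie brackets span every tangent space (the H\"ormander condition). Much less than smoothness is needed. Fields with continuous brackets are treated in~\cite{BBP,MM}. Bounded measurable brackets are treated through their set-valued versions, by Rampazzo and Sussmann~\cite{RS} for length two and by Feleqi, Gupta and Rampazzo~\cite{FGR} for any length. In these results every field which enters a bracket is at least locally Lipschitz.

Below the Lipschitz class it is not obvious what the H\"ormander condition should be. A model case, discussed in~\cite{KST}, is that of two fields in $\R^3$, for which the bracket
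\[
[X_1,X_2]:=DX_2\,X_1-DX_1\,X_2
\]
is defined only almost everywhere. Linear independence of $X_1$, $X_2$, $[X_1,X_2]$ at a.e.\ point does not exclude a surface which no trajectory crosses. The conclusion also has to be reformulated. A Sobolev field with bounded divergence and moderate growth has a canonical flow, the \emph{regular Lagrangian flow} of DiPerna and Lions~\cite{DL,AC}, but this flow is defined only for a.e.\ initial point. The natural goal is thus to join any two points of a set of full measure.

A Chow-Rashevskii theorem for such flows was obtained by Kryzhevich, Stepanov and Trevisan~\cite[Theorem~3.4]{KST}, and it is our starting point. They assume that the fields grow at most linearly, that $\dv X_i\in W^{1,1}_{loc}\cap L^\infty_{loc}$, and that a square matrix $Y$ made of brackets is Sobolev together with its inverse, with suitable exponents. They conclude that the images of any set of positive measure under compositions of the flows fill $\R^d$ up to a nullset. This is approximate controllability: both endpoints are prescribed up to an arbitrarily small error. It does not exclude that the set attainable from each single point is negligible, and this possibility remains as one side of the alternative in~\cite[Corollary~3.9]{KST}.

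Here we strengthen the conclusion and weaken the hypotheses. We work with $W^{1,1}_{loc}$ fields of at most linear growth and locally bounded divergence, and with brackets subject to the integrability conditions of Definition~\ref{def_br}, which include all those used in~\cite{KST}. We show that \emph{any two points of a set of full measure are joined exactly} by finitely many arcs of the flows in each of the following cases.
\begin{itemize}
\item The brackets are in $W^{1,1}_{loc}$ and their Lebesgue values span $\R^d$ at $\Hd$-a.e.\ point. No quantitative nondegeneracy is required. This contains the theorem of~\cite{KST}.
\item The matrix of the brackets is in $W^{1,q}_{loc}$, $1\le q<\infty$, and the reciprocal of its least singular value is in $L^{q'}_{loc}$. The matrix may be rectangular, and in this generality the exponent $q'$ cannot be lowered.
\item In the model case, $X_1,X_2\in W^{1,2}_{loc}$ and $\det(X_1,X_2,[X_1,X_2])$ is locally bounded below by positive constants. The bracket is then only in $L^2_{loc}$.
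\end{itemize}
If in the first case the brackets span $\R^d$ only Lebesgue a.e., then up to a nullset the space splits into at most countably many invariant sets, each exactly controllable in the same sense. We obtain no bound on the time or on the number of arcs, and we discard a nullset of endpoints. So our results do not contain the pointwise, small time statements of~\cite{RS,FGR} for more regular fields.

There are two main difficulties. First, brackets do not control commutators of the flows. After the partial results~\cite{CT,RST}, Bianchini and Talamini~\cite{BT} proved that bounded $W^{1,p}_{loc}$ fields with bounded divergence and zero bracket have commuting flows if $p\ge2$, and that this fails if $p<2$. Following an idea of~\cite{KST}, we therefore take brackets only at the level of transport equations. Second, endpoint maps are discontinuous, so that open mapping theorems are not available for hitting a target exactly. We use instead a measurable version of the plane field from Sussmann's orbit theorem~\cite{Suss}. The key observation is that the orthogonal projection onto this plane field solves a transport equation of Riccati type, and that this equation passes to Lie brackets.

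\section{Notation and preliminaries}

\subsection{Basic notation}
Throughout, $d\ge2$ and $q'$ is the exponent conjugate to $q$. The words ``null'' and ``a.e.'' refer to the Lebesgue measure $\Ld$ unless another measure is named, and $\Hd$ is the Hausdorff measure. We write $B_r:=B_r(0)$. For a kernel $\kappa\in C_0^\infty(\R^d)$ let $\kappa_\varepsilon(x):=\varepsilon^{-d}\kappa(x/\varepsilon)$. We fix an even kernel $0\le\eta\in C_0^\infty(B_1)$ with unit integral and set $f^\varepsilon:=f*\eta_\varepsilon$.

\subsection{Sets and functions}
We call $x$ a Lebesgue point of $f$, with Lebesgue value $\bar f(x)$, if $\fint_{B_r(x)}|f-\bar f(x)|\to0$ as $r\to0$. The essential boundary $\partial_*E$ of a Borel set $E$ consists of the points where $E$ has neither density $0$ nor density $1$. We use three classical facts, see~\cite[Sections 2.4, 4.8, 5.6--5.11]{EG}.
\begin{itemize}
\item[(F1)] If $g\in L^1_{loc}$, then $r^{1-d}\int_{B_r(x)}|g|\to0$ as $r\to0$ for $\Hd$-a.e.\ $x$.
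\item[(F2)] If $f\in W^{1,1}_{loc}$, then $\Hd$-a.e.\ point is a Lebesgue point of $f$.
\item[(F3)] If $\Omega$ is open and connected and $\Hd(\Omega\cap\partial_*E)=0$, then $\one_E$ is a.e.\ constant in $\Omega$. Indeed, by Federer's criterion~\cite[4.5.11]{Fed} and De Giorgi's structure theorem, $E$ has zero perimeter in $\Omega$.
\end{itemize}

A Borel map between Euclidean spaces is \emph{nonsingular} if preimages of nullsets are null. It is \emph{Lusin-Lipschitz} if almost all of its domain is covered by countably many Borel sets on each of which it is Lipschitz. It then has a.e.\ an approximate differential, denoted by $D$, which a.e.\ on each of these sets is the differential of a Lipschitz extension. If $f$ and $g$ are Lusin-Lipschitz and $f$ is nonsingular, then $g\circ f$ is Lusin-Lipschitz and the chain rule holds a.e.

\subsection{Vector fields and their Lie brackets}
We fix Borel vector fields $X_1,\ldots,X_k$ on $\R^d$, each of which satisfies
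\begin{equation}\label{eq_DL}
X\in W^{1,1}_{loc}(\R^d;\R^d),\qquad \dv X\in L^\infty_{loc}(\R^d),\qquad |X(x)|\le C(1+|x|).
\end{equation}
Let $\omega\subset\R^d$ be open. If $Y$ and $\dv Y$ are in $L^1_{loc}(\omega)$ and $f$ is bounded, then $Y\cdot\nabla f$ denotes the distribution $\dv(fY)-f\dv Y$.

\begin{lemma}[DiPerna-Lions]\label{lm_comm}
Let $1\le q<\infty$, $U\in W^{1,q}_{loc}(\omega;\R^d)$, $f\in L^\infty(\R^d)$, and suppose that $U\cdot\nabla f=h\in L^q_{loc}(\omega)$. Then for every $\kappa\in C_0^\infty(\R^d)$
\[
U\cdot\nabla(f*\kappa_\varepsilon)\to\Big(\int\kappa\Big)h\quad\text{in }L^q_{loc}(\omega)\text{ as }\varepsilon\to0.
\]
\end{lemma}

For $\kappa\ge0$ with unit integral this is the commutator lemma~\cite[Lemma~II.1]{DL}, and every kernel is a linear combination of two such kernels.

\begin{definition}\label{def_br}
A pair $(U,V)$ of vector fields on $\omega$ is \emph{admissible} if for some $a,b\in[1,\infty)$
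\[
U\in W^{1,a}_{loc},\quad |V|+|\dv V|\in L^{a'}_{loc},\qquad V\in W^{1,b}_{loc},\quad |U|+|\dv U|\in L^{b'}_{loc}.
\]
In this case $[U,V]:=DV\,U-DU\,V\in L^1_{loc}$. The pair is \emph{conjugate} if $U\in W^{1,q}_{loc}$ and $V\in W^{1,q'}_{loc}$ for some $q\in(1,\infty)$. We let
\begin{itemize}
\item[(i)] $\cS(\omega)$ be the smallest family which contains the restrictions of $X_1,\ldots,X_k$ to $\omega$, and contains $[U,V]$ for each conjugate pair of its elements;
\item[(ii)] $\cB(\omega)$ be the smallest family which contains the same restrictions, and contains $[U,V]$ for each admissible pair with $U\in\cS(\omega)$, $V\in\cB(\omega)$.
\end{itemize}
\end{definition}

Conjugate pairs are admissible, so $\cS(\omega)\subset\cB(\omega)$. Both families are countable. For an admissible pair, $\psi\in C_0^\infty(\omega)$ and $f\in W^{1,b}_{loc}(\omega)$, approximation of $f$ by smooth functions gives
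\begin{equation}\label{eq_parts}
\int\psi\,U\cdot\nabla f=-\int f\dv(\psi U),
\end{equation}
and the same holds for $V$ with $f\in W^{1,a}_{loc}(\omega)$. If $v$ is smooth, then $[U,V]\cdot\nabla v=U\cdot\nabla(V\cdot\nabla v)-V\cdot\nabla(U\cdot\nabla v)$, and hence
\begin{equation}\label{eq_weakbr}
\int\psi\,[U,V]\cdot\nabla v=\int\dv(\psi V)\,U\cdot\nabla v-\int\dv(\psi U)\,V\cdot\nabla v.
\end{equation}

\begin{example}
Taking $a=b=1$ we see that $[X_i,X_j]\in\cB(\R^d)$ under~\eqref{eq_DL} alone. More generally, $[X_i,V]\in\cB(\omega)$ whenever $V\in\cB(\omega)$ is in $W^{1,1}_{loc}$ and both $V$ and $\dv V$ are locally bounded. The brackets of~\cite[Definition~2.1]{KST} all belong to $\cS(\R^d)$. There the divergences of $U$ and $V$ are required in addition to be Sobolev.
\end{example}

\subsection{Flows}
A field $X$ satisfying~\eqref{eq_DL} has a regular Lagrangian flow. This is a Borel map $(t,x)\mapsto e^{tX}(x)$ on $\R\times\R^d$ such that
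\begin{itemize}
\item for a.e.\ $x$, the curve $t\mapsto e^{tX}(x)$ is a locally absolutely continuous solution of $\dot y=X(y)$, $y(0)=x$;
\item for all $R,T>0$ there is a $C$ such that $e^{tX}_{\#}(\one_{B_R}\Ld)\le C\Ld$ for $|t|\le T$ (the compression bound).
\end{itemize}
It is unique up to a nullset of initial points, and $e^{(t+s)X}=e^{tX}\circ e^{sX}$ a.e.\ for all $s,t$. If $X$ has compact support, then $C$ does not depend on $R$, and $e^{tX^\varepsilon}\to e^{tX}$ locally in measure for every $t$. We refer to~\cite{DL,AC}. The general case reduces to that of compact support by a cutoff, since trajectories issuing from a ball stay in a larger ball for $|t|\le T$.

The flow is a nonsingular map of $(t,x)$. So is the \emph{reversal}
\[
\iota(t,x):=(-t,e^{tX}(x)),
\]
and $\iota\circ\iota$ is the identity a.e. Composing with $\iota$, we see that for a Borel function $f$
\begin{equation}\label{eq_rev}
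f(e^{tX}(x))\le f(x)\ \text{ for a.e.\ }(t,x)\quad\Longrightarrow\quad f(e^{tX}(x))=f(x)\ \text{ for a.e.\ }(t,x).
\end{equation}

For a.e.\ $x$ the function $t\mapsto DX(e^{tX}(x))$ is locally integrable. Let $M(t,x)$ be the solution of
\begin{equation}\label{eq_M}
\partial_tM=DX(e^{tX}(x))\,M,\qquad M(0,x)=I.
\end{equation}
It is invertible, with determinant $J(t,x):=\exp\int_0^t\dv X(e^{sX}(x))\,ds$. By Lemma~\ref{lm_LL} of the appendix, the flow is Lusin-Lipschitz, jointly in $(t,x)$ and for each fixed $t$, and $D_xe^{tX}=M$. The map $e^{tX}$ has the nonsingular a.e.\ inverse $e^{-tX}$, so the area formula gives
\begin{equation}\label{eq_area}
\int g(e^{tX}(x))J(t,x)\,dx=\int g\qquad\text{for all }g\in L^1(\R^d),\ t\in\R.
\end{equation}

\section{Setting and main result}

A Borel set $E$ is \emph{invariant} if $\one_E(e^{tX_i}(x))=\one_E(x)$ for a.e.\ $(t,x)$ and every $i$. A \emph{chain} from $x$ to $y$ is a finite sequence $x=x_0,x_1,\ldots,x_n=y$ with
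\[
x_j=e^{t_jX_{i_j}}(x_{j-1}),\qquad t_j\in\R,\quad i_j\in\{1,\ldots,k\}.
\]
Since the flows may be redefined at will on a nullset, a meaningful notion of orbit must allow us to forbid any nullset of points.

\begin{definition}\label{def_orbit}
An invariant set $O$ of positive measure is an \emph{essential orbit} if
\begin{itemize}
\item[(i)] for every invariant set $E$, the function $\one_E$ is a.e.\ constant on $O$;
\item[(ii)] for every nullset $N$ there is a nullset $N'$ such that for all $x,y\in O\setminus N'$ there is a chain from $x$ to $y$ with no point in $N$.
\end{itemize}
\end{definition}

This notion does not depend on the representatives of the flows. If we include in $N$ the initial points for which some flow fails to solve its ODE, then every step of the chain is an arc of a true integral curve.

Our version of the H\"ormander condition has a pointwise form and a quantitative form. Either may be used at each point.

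\begin{definition}\label{def_H}
We call $x\in\R^d$ a \emph{H\"ormander point} if there are an open ball $\omega\ni x$ and $Y_1,\ldots,Y_m\in\cB(\omega)$ for which at least one of the following holds.
\begin{itemize}
\item[(H1)] Each $Y_j$ has $\dv Y_j\in L^1_{loc}(\omega)$ and has $x$ as a Lebesgue point, and the vectors $\bar Y_1(x),\ldots,\bar Y_m(x)$ span $\R^d$.
\item[(H2)] There are vector fields $A_1,\ldots,A_m$ such that a.e.\ in $\omega$
\begin{equation}\label{eq_coerc}
\sum_{j=1}^m(A_j\cdot\xi)(Y_j\cdot\xi)\ge|\xi|^2\qquad\text{for all }\xi\in\R^d,
\end{equation}
and for each $j$ either
\begin{itemize}
\item[(a)] $Y_j\in W^{1,q}_{loc}$ and $A_j\in L^{q'}_{loc}$ for some $q\in[1,\infty)$, or
\item[(b)] $Y_j=[U,V]$, where $U\in\cS(\omega)$, $V\in\cB(\omega)$, and $U$, $V$, $A_j$ belong to $W^{1,2}_{loc}\cap L^\infty_{loc}$.
\end{itemize}
\end{itemize}
The set of H\"ormander points is denoted by $\Lambda$.
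\end{definition}

Shrinking $\omega$, we may take its center and radius rational. Thus only countably many brackets are involved in the definition of $\Lambda$. Our main result reads as follows.

\begin{theorem}\label{th_main}
Let $X_1,\ldots,X_k$ satisfy~\eqref{eq_DL}. Then
\begin{itemize}
\item[(i)] up to a nullset, $\Lambda$ is covered by at most countably many disjoint essential orbits;
\item[(ii)] $\Hd(\Lambda\cap\partial_*E)=0$ for every invariant set $E$;
\item[(iii)] if $\Omega\neq\emptyset$ is open and connected and $\Hd(\Omega\setminus\Lambda)=0$, then almost all of $\Omega$ lies in a single essential orbit.
\end{itemize}
In particular, if $\Hd$-a.e.\ point is a H\"ormander point, then $\R^d$ is an essential orbit. In this case there is a set $G$ of full measure such that for all $x,y\in G$
\[
y=e^{t_nX_{i_n}}\circ\cdots\circ e^{t_1X_{i_1}}(x)
\]
for some $n$, some indices $i_j$ and some $t_j\in\R$, each arc being an integral curve of the respective field.
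\end{theorem}

\begin{remark}
Theorem~\ref{th_main} contains~\cite[Theorem~3.4]{KST} and its localized form~\cite[Remark~3.5]{KST}. Indeed, discard the fields which are not involved in the brackets used there. The remaining ones satisfy~\eqref{eq_DL}. The mollified flows in~\cite[Definition~2.4(v)]{KST} obey a locally uniform compression bound. It passes to the limit for a.e.\ $t$, and then for all $t$ by continuity of the trajectories, so the flows of~\cite{KST} are the regular Lagrangian ones. The matrix $Y$ of the brackets and its inverse are assumed there to be at least in $W^{1,1}_{loc}$. By (F2), $\Hd$-a.e.\ point is a Lebesgue point of both. At such a point the two Lebesgue values, being approximate limits, are inverse to each other, so that (H1) holds.

Hence $\R^d$ is an essential orbit. The conclusion of~\cite{KST} is part~(i) of Definition~\ref{def_orbit}, applied to the smallest invariant set containing a given set of positive measure. Part~(ii) shows in addition that the second alternative of~\cite[Corollary~3.9]{KST} never occurs.
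\end{remark}

\subsection{Applications and sharpness}
Given fields $Y_1,\ldots,Y_m$, let $Y$ be the $m\times d$ matrix with rows $Y_j$, and let $\sigma:=\min_{|\xi|=1}|Y\xi|$. If $m=d$, then $1/\sigma$ is the norm of $Y^{-1}$.

\begin{corollary}\label{co_crit}
Under~\eqref{eq_DL}, $\R^d$ is an essential orbit in each of the following cases:
\begin{itemize}
\item[(i)] some $Y_1,\ldots,Y_m\in\cB(\R^d)\cap W^{1,1}_{loc}$ have Lebesgue values spanning $\R^d$ at $\Hd$-a.e.\ point;
\item[(ii)] some $Y_1,\ldots,Y_m\in\cB(\R^d)\cap W^{1,q}_{loc}$, $1\le q<\infty$, satisfy $1/\sigma\in L^{q'}_{loc}$;
\item[(iii)] $d=3$, $X_1,X_2\in W^{1,2}_{loc}$, and $\det(X_1,X_2,[X_1,X_2])$ has positive essential infimum on every ball.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), (H1) holds $\Hd$-a.e. In case (ii), let $A_j$ be the rows of $A:=Y(Y^TY)^{-1}$. Then $A^TY=I$ and $|A_j|\le1/\sigma$, so (H2) holds everywhere. In case (iii), let $Z:=[X_1,X_2]\in L^2_{loc}$. We have
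\[
\det(X_1,X_2,Z)\,\xi=(X_1\cdot\xi)\,X_2\times Z+(X_2\cdot\xi)\,Z\times X_1+(Z\cdot\xi)\,X_1\times X_2.
\]
On a ball where the determinant is at least $c>0$, this gives~\eqref{eq_coerc} for the fields $X_1,X_2,Z$, with the multipliers $c^{-1}X_2\times Z$ and $c^{-1}Z\times X_1$ in $L^2$, and $c^{-1}X_1\times X_2$ in $W^{1,2}\cap L^\infty$.
\end{proof}

The growth condition serves only to have global flows. Note that Definition~\ref{def_H} is local, so it makes sense for fields defined in an open set.

\begin{corollary}
Let $\Omega\subset\R^d$ be open and connected. Let $X_i\in W^{1,1}_{loc}(\Omega;\R^d)$ be locally bounded, with locally bounded divergence. If $\Hd$-a.e.\ point of $\Omega$ is a H\"ormander point, then any two points of a subset of full measure of $\Omega$ are joined within $\Omega$ by finitely many arcs of integral curves of the $\pm X_i$.
\end{corollary}

\begin{proof}
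Exhaust $\Omega$ by an increasing sequence of nonempty connected open sets $\Omega_n\Subset\Omega$, and take $0\le\chi_n\in C_0^\infty(\Omega)$ equal to $1$ on $\Omega_n$. By Theorem~\ref{th_main}(iii), any two points of a set $G_n$ of full measure in $\Omega_n$ are joined by arcs of integral curves of the $\pm\chi_nX_i$. Along such an arc $|\frac{d}{dt}\chi_n|\le C\chi_n$. So the arcs stay in $\{\chi_n>0\}$ and are reparametrized integral curves of the $\pm X_i$. Any two of the sets $G_n$ meet, and their union is the required set.
\end{proof}

\begin{example}\label{ex_sharp}
We work in the plane with coordinates $(x,z)$; for $d>2$ add the remaining coordinate fields. Take $\zeta\in C_0^\infty((3/4,9/4))$ with $\zeta=1$ on $[1,2]$, and numbers $a_n\in(0,1]$ tending to $0$. For $\nu\in\{0,1\}$ and $\theta\in\{0,\pi/2\}$ let $X_{\nu,\theta}:=(-\partial_z\Psi_{\nu,\theta},\partial_x\Psi_{\nu,\theta})$, where
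\[
\Psi_{\nu,\theta}:=\sum_{n\ge1,\ n\equiv\nu\ (\mathrm{mod}\ 2)}a_n2^{-n}\zeta(2^n|z|)\sin(2^nx+\theta).
\]
To these four bounded divergence free fields add $\partial_x$ and $\beta(z)\partial_z$, where $\beta$ is smooth, $\beta=0$ for $|z|\le1/2$ and $\beta=1$ for $|z|\ge1$.

The terms of each sum have disjoint supports, separated by horizontal strips on which the field vanishes. Hence no integral curve of any of the six fields leaves the half-plane $\{z>0\}$, and even approximate controllability fails. On the other hand, the gradient of the $n$-th term of $X_{\nu,\theta}$ is $O(2^na_n)$, and for $\nu\equiv n$
\[
X_{\nu,\theta}=(0,a_n\cos(2^nx+\theta))\qquad\text{on }\{2^{-n}\le|z|\le2^{1-n}\}.
\]
So the six fields have $\sigma\ge a_n$ on this set, and $\sigma\ge1$ for $|z|\ge1$.

(a) Let $1\le q<\infty$ and $a_n:=n^{-2}2^{-n/q'}$. Then $\sum a_n^q2^{n(q-1)}<\infty$, so the fields are in $W^{1,q}_{loc}$. Also $\sum2^{-n}a_n^{-s}<\infty$, so $1/\sigma\in L^s_{loc}$, for every $s<q'$. Thus the exponent in Corollary~\ref{co_crit}(ii) is optimal. Moreover, the fields span the plane off a line, so in Corollary~\ref{co_crit}(i) one cannot allow an exceptional set of locally finite $\Hd$ measure.

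(b) Let $a_n:=2^{-n}$. The fields are now Lipschitz. The brackets $[\partial_x,X_{\nu,\theta}]$ are bounded and divergence free, and equal $(0,-\sin(2^nx+\theta))$ on the above set. Together with $\partial_x$ and $\beta\partial_z$ they have $\sigma\ge1$ a.e. Thus uniform nondegeneracy a.e.\ is not by itself a substitute for Definition~\ref{def_H}.
\end{example}

\section{Proof of Theorem~\ref{th_main}}

\subsection{Basic idea of the proof}
The proof has two halves. In the first we take an invariant set $E$ and show, as in~\cite{KST}, that $Y\cdot\nabla\one_E=0$ for the brackets $Y$. Instead of inverting this system by means of Sobolev test functions, we blow it up at a point under (H1), and derive from it an estimate of half a derivative under (H2). This yields claim~(ii).

In the second half we consider the space $\cD(x)$ of all the directions in which the end of a chain issuing from $x$ can be moved by varying the times, pulled back to $x$. We show that the brackets lie in $\cD$, so that $\cD=\R^d$ a.e.\ on $\Lambda$. Then a chain with random times has an endpoint whose law is not singular. The absolutely continuous part of this law turns out to be carried by an essential orbit, which yields claim~(i).

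\subsection{From invariance to transport equations}

\begin{lemma}\label{lm_transp}
Let $X$ satisfy~\eqref{eq_DL}, let $f$ be a bounded Borel function and $h\in L^1_{loc}(\R^d)$. If
\[
f(e^{tX}(x))=f(x)+\int_0^th(e^{sX}(x))\,ds\qquad\text{for a.e.\ }(t,x),
\]
then $X\cdot\nabla f=h$.
\end{lemma}

\begin{proof}
Let $\psi\in C_0^\infty(\R^d)$ and $g:=f\dv(\psi X)+\psi h\in L^1(\R^d)$. For a.e.\ $x$ the function
\[
\Theta(t,x):=\psi(e^{tX}(x))\,J(t,x)\Big(f(x)+\int_0^th(e^{sX}(x))\,ds\Big)
\]
is locally absolutely continuous in $t$, with derivative $g(e^{tX}(x))J(t,x)$. By~\eqref{eq_area},
\[
\int\Theta(t,x)\,dx-\int\psi f=t\int g.
\]
For a.e.\ $t$ the left side vanishes, by the hypothesis and~\eqref{eq_area} applied to $\psi f$. Hence $\int g=0$.
\end{proof}

\begin{lemma}\label{lm_tangent}
Let $E$ be invariant and $u:=\one_E$. If $Y\in\cB(\omega)$ and $\dv Y\in L^1_{loc}(\omega)$, then $Y\cdot\nabla u=0$ in $\omega$.
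\end{lemma}

\begin{proof}
We use induction on the length of the bracket. For $Y=X_i$ apply Lemma~\ref{lm_transp} with $h=0$. Let $Y=[U,V]$ for an admissible pair with exponents $a,b$. The fields $U,V$ are Sobolev, so $U\cdot\nabla u=V\cdot\nabla u=0$ by induction. By Lemma~\ref{lm_comm}, $U\cdot\nabla u^\varepsilon\to0$ in $L^a_{loc}$ and $V\cdot\nabla u^\varepsilon\to0$ in $L^b_{loc}$. Since $\dv(\psi V)\in L^{a'}$ and $\dv(\psi U)\in L^{b'}$, the right side of~\eqref{eq_weakbr} with $v=u^\varepsilon$ tends to $0$. The left side equals $-\int u^\varepsilon\dv(\psi Y)$ and tends to $-\int u\dv(\psi Y)$.
\end{proof}

\subsection{The essential boundary of an invariant set}
In this subsection $E$ is invariant and $u:=\one_E$.

\begin{lemma}\label{lm_H1}
Suppose that {\rm(H1)} holds at $x$ and that $r^{1-d}\int_{B_r(x)}|\dv Y_j|\to0$ as $r\to0$ for all $j$. Then $x\notin\partial_*E$.
\end{lemma}

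\begin{proof}
Choose linear combinations $Z_1,\ldots,Z_d$ of the $Y_j$, with constant coefficients, whose Lebesgue values at $x$ are the coordinate vectors $e_1,\ldots,e_d$. Put $u_r(y):=u(x+ry)$ and $Z_{l,r}(y):=Z_l(x+ry)$. By Lemma~\ref{lm_tangent}, for small $r$
\[
\partial_lu_r=\dv\big(u_r(e_l-Z_{l,r})\big)+u_r\dv Z_{l,r}\qquad\text{in }B_2.
\]
By the assumptions, $e_l-Z_{l,r}$ and $\dv Z_{l,r}$ tend to $0$ in $L^1(B_2)$. Lemma~\ref{lm_const} shows that every sequence $r\to0$ has a subsequence along which $u_r$ converges in $L^1(B_1)$ to a constant. This constant is $0$ or $1$, because $u_r$ takes only these values. So the continuous function $r\mapsto\fint_{B_r(x)}u$ has no limit points at $r=0$ other than $0$ and $1$. Therefore it converges to one of them.
\end{proof}

In the next proof a bracket is integrated by parts as in Kohn's proof of subelliptic estimates~\cite{Kohn}. The final step is a variant of the fact that integer valued functions in $H^{1/2}$ are constant, cf.~\cite{Brezis}.

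\begin{lemma}\label{lm_H2}
If {\rm(H2)} holds in the ball $\omega$, then $u$ is a.e.\ constant in $\omega$.
\end{lemma}

\begin{proof}
We claim that for every $\kappa\in C_0^\infty(\R^d)$ and every compact $K\subset\omega$
\begin{equation}\label{eq_half}
\|\nabla(u*\kappa_\varepsilon)\|_{L^2(K)}=o(\varepsilon^{-1/2})\qquad\text{as }\varepsilon\to0.
\end{equation}
Let $v:=u*\kappa_\varepsilon$ and $w:=\varepsilon\nabla v=u*(\nabla\kappa)_\varepsilon$, so that $w$ is bounded uniformly in $\varepsilon$. Take $0\le\chi\in C_0^\infty(\omega)$ with $\chi=1$ on $K$. By~\eqref{eq_coerc},
\[
\varepsilon\int\chi|\nabla v|^2\le\sum_{j=1}^mI_j,\qquad I_j:=\int\psi_j\,Y_j\cdot\nabla v,\quad \psi_j:=\chi\,A_j\cdot w.
\]
In case (a), $\psi_j$ is bounded in $L^{q'}$, while $Y_j\cdot\nabla v\to0$ in $L^q_{loc}$ by Lemmata~\ref{lm_tangent} and~\ref{lm_comm}. So $I_j\to0$.

In case (b), $\psi_j\in W^{1,2}$ has compact support. As $U,V\in W^{1,2}_{loc}\cap L^\infty_{loc}$, formula~\eqref{eq_weakbr} extends to it by approximation, and
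\[
I_j=\int\dv(\psi_jV)\,U\cdot\nabla v-\int\dv(\psi_jU)\,V\cdot\nabla v.
\]
By the same two lemmata, $U\cdot\nabla v$ and $V\cdot\nabla v$ tend to $0$ in $L^2_{loc}$. Next,
\[
\dv(\psi_jV)=(A_j\cdot w)\dv(\chi V)+\chi\,(DA_j\,V)\cdot w+\chi\,A_j\cdot(Dw\,V).
\]
The first two terms are bounded in $L^2$. The components of $Dw\,V$ are the functions $V\cdot\nabla(u*(\partial_l\kappa)_\varepsilon)$, which tend to $0$ in $L^2_{loc}$ by Lemma~\ref{lm_comm}. Thus $\dv(\psi_jV)$ is bounded in $L^2$, and likewise $\dv(\psi_jU)$. Again $I_j\to0$, and~\eqref{eq_half} follows.

Now $\partial_\varepsilon u^\varepsilon=-\sum_l\partial_l(u*\kappa^l_\varepsilon)$, where $\kappa^l(y):=y_l\eta(y)$. Integrating~\eqref{eq_half} in $\varepsilon$, we get $\|u-u^\varepsilon\|_{L^2(K)}=o(\varepsilon^{1/2})$ for every compact $K\subset\omega$. Let $K'\subset\omega$ be a compact neighborhood of $K$. For small $h\in\R^d$ and $\varepsilon:=|h|$,
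\[
\|u(\cdot+h)-u\|_{L^2(K)}\le2\|u-u^\varepsilon\|_{L^2(K')}+\varepsilon\|\nabla u^\varepsilon\|_{L^2(K')}=o(|h|^{1/2}).
\]
Since $|u(\cdot+h)-u|$ takes only the values $0$ and $1$, its $L^1(K)$ norm is $o(|h|)$. Hence $\nabla u=0$ in $\omega$.
\end{proof}

\subsection{The plane field of the orbits}
For a nonempty word $w=(i_1,\ldots,i_n)$ of length $|w|=n$ and $t\in\R^n$, put
\[
\Phi_w(t,x):=e^{t_nX_{i_n}}\circ\cdots\circ e^{t_1X_{i_1}}(x).
\]
By induction on $n$, the map $\Phi_w$ is nonsingular and Lusin-Lipschitz, and $M_w:=D_x\Phi_w$ is a.e.\ invertible. Let $S_w(t,x)\subset\R^d$ be the range of $M_w^{-1}D_t\Phi_w$ at $(t,x)$. For the concatenation of two words we have $\Phi_{ww'}((t,t'),x)=\Phi_{w'}(t',\Phi_w(t,x))$. So the chain rule gives, for a.e.\ $(t,t',x)$,
\begin{equation}\label{eq_concat}
S_{ww'}((t,t'),x)=S_w(t,x)+M_w(t,x)^{-1}S_{w'}(t',\Phi_w(t,x)).
\end{equation}

Define $\cD(x)$ to be the smallest subspace of $\R^d$ which contains $S_w(t,x)$ for every $w$ and a.e.\ $t$. It exists and is measurable in $x$. Indeed, it is the range of the nonnegative matrix
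\[
\sum_w(2k)^{-|w|}\int\Pi_w(t,x)\,d\gamma_{|w|}(t),
\]
where $\Pi_w$ is the orthogonal projection onto $S_w$ and $\gamma_n$ is the standard Gaussian measure on $\R^n$. Part~(iii) below adapts the maximal rank argument of~\cite{Suss}.

\begin{lemma}\label{lm_D}
The following assertions hold.
\begin{itemize}
\item[(i)] $M_w(t,x)\cD(x)=\cD(\Phi_w(t,x))$ for every $w$ and a.e.\ $(t,x)$.
\item[(ii)] $X_i(x)\in\cD(x)$ for every $i$ and a.e.\ $x$.
\item[(iii)] For a.e.\ $x$ there is a word $w$ such that $S_w(t,x)=\cD(x)$ for all $t$ in a set of positive measure.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq_concat} and Fubini's theorem, for a.e.\ $(t,x)$ the space $M_w(t,x)\cD(x)$ contains $S_{w'}(t',\Phi_w(t,x))$ for every $w'$ and a.e.\ $t'$. Hence it contains $\cD(\Phi_w(t,x))$. For words of one letter this gives $\dim\cD(e^{tX_i}(x))\le\dim\cD(x)$ a.e., and equality holds by~\eqref{eq_rev}. By iteration $\dim\cD(\Phi_w(t,x))=\dim\cD(x)$ a.e.\ for every $w$, which proves~(i).

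For $w=(i)$ we have $D_t\Phi_w=X_i\circ\Phi_w$. So (i) shows that $X_i\in\cD$ at the point $e^{tX_i}(x)$ for a.e.\ $(t,x)$. Composing with the reversal, we get~(ii).

For (iii), fix $x$ such that (i) and~\eqref{eq_concat} hold for all words and a.e.\ times. Let $\ell$ be the largest integer such that, for some $w$, the set $T:=\{t\colon\dim S_w(t,x)=\ell\}$ has positive measure. By maximality, for a.e.\ $t\in T$, every $w'$ and a.e.\ $t'$, the second summand in~\eqref{eq_concat} is contained in the first. Therefore, for a.e.\ $t\in T$,
\[
\cD(x)=M_w(t,x)^{-1}\cD(\Phi_w(t,x))\subset S_w(t,x)\subset\cD(x).\qedhere
\]
\end{proof}

\subsection{Lie brackets and a Riccati equation}
Let $P(x)$ be the orthogonal projection onto $\cD(x)$. For arbitrary $d\times d$ matrices $A,Z$ write $\hat A:=A+A^T$ and
\[
F_A(Z):=AZ+ZA^T-Z\hat AZ.
\]
This expression is linear in $A$, and its derivative in $Z$ is
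\[
F_A'(Z)[R]=AR+RA^T-R\hat AZ-Z\hat AR.
\]
Expanding, one finds $F_B'(Z)[F_A(Z)]=F_{BA}(Z)+K(A,B)+K(B,A)$, where
\[
K(A,B):=AZB^T-AZ\hat BZ-Z\hat AZB^T+Z\hat AZ\hat BZ-ZA^TBZ.
\]
Consequently, for all matrices $A,B,Z$,
\begin{equation}\label{eq_ric}
F_B'(Z)[F_A(Z)]-F_A'(Z)[F_B(Z)]=F_{BA-AB}(Z).
\end{equation}
We say that $U\in W^{1,1}_{loc}(\omega;\R^d)$ \emph{preserves} $\cD$ if
\[
U\cdot\nabla P=F_{DU}(P)
\]
entrywise in the sense of distributions in $\omega$.

\begin{lemma}\label{lm_pres}
Every field in $\cS(\omega)\cap W^{1,1}_{loc}$ preserves $\cD$.
\end{lemma}

\begin{proof}
Consider first $X=X_i$. Let $C_0$ be a matrix whose columns form a basis of $\cD(x)$, and let $C(t):=M(t,x)C_0$. The orthogonal projection onto $M(t,x)\cD(x)$ is $\Pi=C(C^TC)^{-1}C^T$, or $\Pi=0$ if $\cD(x)=\{0\}$. By~\eqref{eq_M} it is locally absolutely continuous in $t$, and $\dot\Pi=F_A(\Pi)$ with $A=DX(e^{tX}(x))$. Moreover $\Pi(0)=P(x)$, and $\Pi(t)=P(e^{tX}(x))$ for a.e.\ $(t,x)$ by Lemma~\ref{lm_D}(i). Lemma~\ref{lm_transp}, applied to the entries of $P$, shows that $X$ preserves $\cD$.

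By induction, it remains to consider $W=[U,V]\in W^{1,1}_{loc}$, where $U\in W^{1,q}_{loc}$ and $V\in W^{1,q'}_{loc}$ preserve $\cD$ and $1<q<\infty$. For a smooth matrix function $Z$ put $R_U:=U\cdot\nabla Z-F_{DU}(Z)$, and define $R_V$, $R_W$ in the same way. We claim that for $\psi\in C_0^\infty(\omega)$
\begin{equation}\label{eq_RW}
\begin{aligned}
\int\psi R_W={}&\int\big(\dv(\psi V)R_U-\dv(\psi U)R_V\big)\\
&+\int\psi\big(F'_{DV}(Z)[R_U]-F'_{DU}(Z)[R_V]\big).
\end{aligned}
\end{equation}
To see this, let first $U,V$ be any smooth fields, and put $A:=DU$, $B:=DV$. Then
\begin{align*}
W\cdot\nabla Z={}&U\cdot\nabla\big(R_V+F_B(Z)\big)-V\cdot\nabla\big(R_U+F_A(Z)\big)\\
={}&U\cdot\nabla R_V-V\cdot\nabla R_U+F_{U\cdot\nabla B-V\cdot\nabla A}(Z)\\
&+F_B'(Z)[R_U+F_A(Z)]-F_A'(Z)[R_V+F_B(Z)].
\end{align*}
Since $DW=U\cdot\nabla B-V\cdot\nabla A+BA-AB$, identity~\eqref{eq_ric} turns this into
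\[
R_W=U\cdot\nabla R_V-V\cdot\nabla R_U+F_B'(Z)[R_U]-F_A'(Z)[R_V],
\]
which gives~\eqref{eq_RW}. In general, keep $Z$ fixed and approximate $U$ in $W^{1,q}_{loc}$ and $V$ in $W^{1,q'}_{loc}$ by smooth fields. The right side of~\eqref{eq_RW} converges by H\"older's inequality. The brackets converge to $W$ in $L^1_{loc}$, and $W\mapsto R_W$ is a linear differential operator with smooth coefficients, so the left side converges too. The claim is proved.

Now take $Z=P^\varepsilon$. These functions are uniformly bounded and converge to $P$ a.e. By Lemma~\ref{lm_comm} and dominated convergence, $R_U\to0$ in $L^q_{loc}$ and $R_V\to0$ in $L^{q'}_{loc}$. So the right side of~\eqref{eq_RW} tends to $0$. The left side tends to $-\int P\dv(\psi W)-\int\psi F_{DW}(P)$. Thus $W$ preserves $\cD$.
\end{proof}

\begin{lemma}\label{lm_full}
Every $Y\in\cB(\omega)$ satisfies $Y(x)\in\cD(x)$ for a.e.\ $x\in\omega$. In particular, $\cD(x)=\R^d$ for a.e.\ $x\in\Lambda$.
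\end{lemma}

\begin{proof}
By Lemma~\ref{lm_D}(ii), Lemma~\ref{lm_pres} and induction, it suffices to treat $Y=[U,V]$, where $(U,V)$ is admissible, $U$ preserves $\cD$ and $V\in\cD$ a.e. Let $Q:=I-P$, so that $QV=0$. Formula~\eqref{eq_parts}, applied to the components of $Q^\varepsilon V$, gives
\[
\int\psi\big((U\cdot\nabla Q^\varepsilon)V+Q^\varepsilon DV\,U\big)=-\int\dv(\psi U)\,Q^\varepsilon V.
\]
The right side tends to $0$ by dominated convergence. By Lemma~\ref{lm_comm}, $U\cdot\nabla Q^\varepsilon\to-F_{DU}(P)$ in $L^a_{loc}$, while $V\in L^{a'}_{loc}$. Hence $Q\,DV\,U=F_{DU}(P)V$ a.e. Since $PV=V$, the last expression equals $Q\,DU\,V$. So $Q[U,V]=0$ a.e.

For the second assertion, recall that only countably many brackets are involved in Definition~\ref{def_H}. Under (H1), their Lebesgue values agree with their values outside a nullset. Under (H2), inequality~\eqref{eq_coerc} forces the $Y_j$ to span $\R^d$ a.e.\ in $\omega$.
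\end{proof}

\subsection{Conclusion of the proof}
For every $x\in\R^d$ consider the probability measure
\[
\mu_x:=\sum_w(2k)^{-|w|}\,\Phi_w(\cdot,x)_{\#}\gamma_{|w|}.
\]
Let $E_x$ be the set where a Borel density of its absolutely continuous part is positive.

\begin{lemma}\label{lm_Ex}
The set $E_x$ is invariant for every $x$, and has positive measure for a.e.\ $x\in\Lambda$.
\end{lemma}

\begin{proof}
The measure $\mu_x$ is concentrated on $E_x\cup N_x$ for some Borel nullset $N_x$. The image of $\gamma_1\otimes\mu_x$ under $(t,y)\mapsto e^{tX_i}(y)$ is at most $2k\mu_x$, since this operation appends the letter $i$ to each word. So $e^{tX_i}(y)\in E_x\cup N_x$ for $\gamma_1\otimes\mu_x$-a.e.\ $(t,y)$, and hence for Lebesgue a.e.\ $(t,y)\in\R\times E_x$. The flow being nonsingular, we may drop $N_x$. Now~\eqref{eq_rev} with $f=-\one_{E_x}$ gives the invariance.

By Lemmata~\ref{lm_D}(iii) and~\ref{lm_full} and Fubini's theorem, for a.e.\ $x\in\Lambda$ there are a word $w$ and a set $T$ of positive measure on which $\Phi_w(\cdot,x)$ agrees with a Lipschitz map whose differential has rank $d$ on $T$. By the coarea formula, the preimage of a nullset meets $T$ in a nullset. So the image of $\one_T\gamma_{|w|}$ is a nonzero absolutely continuous measure, and $\Ld(E_x)>0$.
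\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_main}]
(i) The invariant sets form a $\sigma$-algebra. By separability there are invariant sets $E^1,E^2,\ldots$ whose characteristic functions are dense, in $L^1_{loc}$, among those of all invariant sets. Partition $\R^d$ into the cells
\[
C(x):=\{y\colon \one_{E^l}(y)=\one_{E^l}(x)\text{ for all }l\}.
\]
Each cell is invariant, and at most countably many have positive measure. All the $\one_{E^l}$ are constant on a cell, so by density the cells of positive measure satisfy Definition~\ref{def_orbit}(i).

By invariance, $\one_{E^l}(\Phi_w(t,x))=\one_{E^l}(x)$ for all $l,w$ and a.e.\ $(t,x)$. So $\mu_x(C(x))=1$ for a.e.\ $x$, and then $E_x\subset C(x)$ up to a nullset. Together with Lemma~\ref{lm_Ex}, this shows that for a.e.\ $x\in\Lambda$ the cell $C(x)$ has positive measure and coincides with $E_x$ up to a nullset. In particular,
\begin{equation}\label{eq_ac}
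\one_{C(x)}\Ld\ll\mu_x\qquad\text{for a.e.\ }x\in\Lambda.
\end{equation}
It also follows that the cells $O$ with $\Ld(O\cap\Lambda)>0$ cover almost all of $\Lambda$. We check Definition~\ref{def_orbit}(ii) for such a cell.

Let $N$ be a nullset, which we may take Borel. Call $(t,x)$ good for the word $w=(i_1,\ldots,i_n)$ if the corresponding chain $x_0=x,\ldots,x_n=\Phi_w(t,x)$ avoids $N$ and satisfies $x_{j-1}=e^{-t_jX_{i_j}}(x_j)$ for all $j$. By nonsingularity and the group law, a.e.\ $(t,x)$ is good. Hence there is an $x_*\in O\cap\Lambda$ for which~\eqref{eq_ac} holds and $(t,x_*)$ is good for every $w$ and a.e.\ $t$.

By Lusin's theorem, for each $w$ almost all good times are exhausted by countably many compact sets of good times on which $\Phi_w(\cdot,x_*)$ is continuous. Let $G$ be the union of the images of all these sets. It is $\sigma$-compact and $\mu_{x_*}(G)=1$. So $N':=O\setminus G$ is null by~\eqref{eq_ac}. For every $y\in G$ there is a chain from $x_*$ to $y$ avoiding $N$, and the reversed sequence is a chain from $y$ to $x_*$. Passing through $x_*$, we join any two points of $O\setminus N'$.

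(ii) By Lemma~\ref{lm_H2}, no point at which (H2) holds is in $\partial_*E$. Apply (F1) to the divergences of the countably many brackets occurring in (H1). Outside the resulting $\Hd$-negligible set, Lemma~\ref{lm_H1} shows that no point at which (H1) holds is in $\partial_*E$.

(iii) The set $\Omega\setminus\Lambda$ is Lebesgue null, so by (i) some essential orbit $O$ meets $\Omega$ in positive measure. By (ii), $\Hd(\Omega\cap\partial_*O)=0$. Now (F3) gives $\Ld(\Omega\setminus O)=0$.

The last assertion is (iii) with $\Omega=\R^d$, together with the choice of $N$ described after Definition~\ref{def_orbit}.
\end{proof}

\appendix
\section{Auxiliary lemmata}

The first lemma is a form of Allard's strong constancy lemma~\cite{Allard}. We prove it by the singular integral argument used in~\cite{DPR}.

\begin{lemma}\label{lm_const}
Let $u_n\colon B_2\to[0,1]$ satisfy $\nabla u_n=\dv H_n+g_n$, where the matrix fields $H_n$ and the vector fields $g_n$ tend to $0$ in $L^1(B_2)$, the divergence being taken by rows. Then a subsequence of $u_n$ converges in $L^1(B_1)$ to a constant.
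\end{lemma}

\begin{proof}
Mollifying at a sufficiently small scale depending on $n$, we may assume that all the functions are smooth in $B_{3/2}$. Take $\chi\in C_0^\infty(B_{3/2})$ equal to $1$ on $B_1$. Then $\nabla(\chi u_n)=\dv(\chi H_n)+h_n$, where $h_n:=u_n\nabla\chi-H_n\nabla\chi+\chi g_n$ is bounded in $L^1$ and supported in $B_2$. If $\Gamma$ is the fundamental solution of the Laplacian, then
\[
\chi u_n=\Gamma*\dv\dv(\chi H_n)+\sum_l\partial_l\Gamma*h_n^l.
\]
The first term tends to $0$ in measure by the Calder\'on-Zygmund weak $(1,1)$ estimate. The second is precompact in $L^1(B_1)$ by the Kolmogorov-Riesz criterion, because $\nabla\Gamma\in L^1_{loc}$. So a subsequence of $u_n$ converges in measure on $B_1$ and, being bounded, in $L^1(B_1)$. By the equation, the limit has zero gradient.
\end{proof}

For $X\in W^{1,p}_{loc}$ with $p>1$, the next lemma is due to~\cite{ALM,CDL}; for $p=1$, differentiability of the flow in measure was proved in~\cite{LBL}. We need the Lusin-Lipschitz property for $p=1$ as a tool, and so we include a proof. Covering by tubes around mollified trajectories is an idea we take from Yang~\cite{Yang}. Here it is combined with a stopping scale.

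\begin{lemma}\label{lm_LL}
Let $X$ satisfy~\eqref{eq_DL} and let $T>0$. Almost all of $\R^d$ is covered by countably many Borel sets $G$ such that $(t,x)\mapsto e^{tX}(x)$ is Lipschitz on $[-T,T]\times G$. For every $t$ we have $D_xe^{tX}(x)=M(t,x)$ for a.e.\ $x$, with $M$ as in~\eqref{eq_M}.
\end{lemma}

\begin{proof}
After a cutoff we may assume that $X$ has compact support. Since the argument applies to $-X$ as well, we consider only $t\in[0,T]$. Write $\varphi_t:=e^{tX}$, and let $\varphi^r_t$ be the classical flow of $X^r$. All scales $r,s,R$ in Steps 1--3 are integer powers of~$2$.

\emph{Step 1: good scales.} By the Poincar\'e inequality in $B_{10r}(y)$, there is a constant $c$, depending only on $d$ and $\eta$, such that
\begin{equation}\label{eq_poinc}
|X^\rho(z)-X^r(y)|\le cr\fint_{B_{10r}(y)}|DX|\qquad\text{if }\rho\in\{r,r/2\},\ |z-y|\le8r.
\end{equation}
Fix $\lambda\ge1$ and set $\delta:=1/(8c)$, $\tau:=\delta/\lambda$, $g:=(|DX|-\lambda)^+$. Call the scale $r$ \emph{good} for $x$ if
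\[
\int_0^\tau\fint_{B_{10r}(\varphi^r_t(x))}g\,dy\,dt\le\delta,
\]
and bad otherwise. Since $g\in L^1$, all sufficiently large scales are good for every $x$.

Let $r$ be good for $x$, let $\rho\in\{r,r/2\}$ and $x'\in\R^d$, and put $z(t):=\varphi^\rho_t(x')-\varphi^r_t(x)$. For any $t_0\in[0,\tau]$ we have
\begin{equation}\label{eq_tube}
|z(t_0)|\le7r\quad\Longrightarrow\quad|z(t)-z(t_0)|\le r/4\ \text{ for all }t\in[0,\tau].
\end{equation}
Indeed, on any subinterval where $|z|\le8r$, estimate~\eqref{eq_poinc} bounds the variation of $z$ by $cr(\lambda\tau+\delta)=r/4$, so $|z|$ never reaches $8r$. Apply~\eqref{eq_tube} with $x'=x$ and $t_0=0$ to consecutive scales and sum. If all scales $s>r$ are good for $x$, we obtain
\begin{equation}\label{eq_tele}
|\varphi^r_t(x)-\varphi^R_t(x)|\le R/2\qquad\text{for all }R\ge r,\ t\in[0,\tau].
\end{equation}

\emph{Step 2: points with a bad scale.} Let $\Sigma$ be the open set of points which have a bad scale. For $x\in\Sigma$ let $r(x)$ be the largest bad scale, and consider the tube
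\[
\mathcal{T}_x:=\{(t,y)\colon 0\le t\le\tau,\ |y-\varphi^{r(x)}_t(x)|<10r(x)\}.
\]
Suppose that $\mathcal{T}_x$ and $\mathcal{T}_{x'}$ meet at time $t_0$, with $r(x')\le r(x)$, and put $R:=4r(x)$. By~\eqref{eq_tele},
\[
|\varphi^R_{t_0}(x)-\varphi^R_{t_0}(x')|\le20r(x)+R=6R.
\]
The scale $R$ is good for $x$, so~\eqref{eq_tube} at $t=0$ gives $|x-x'|\le6R+R/4=25r(x)$. Thus two tubes are disjoint whenever the corresponding balls $B_{26r(x)}(x)$ are disjoint. By Vitali's lemma there are points $x_j\in\Sigma$ for which these balls are disjoint and the five times larger balls cover $\Sigma$. Since $r(x_j)$ is bad for $x_j$,
\[
\Ld(\Sigma)\le13^d\sum_j\Ld(B_{10r(x_j)})\le\frac{13^d}{\delta}\sum_j\iint_{\mathcal{T}_{x_j}}g(y)\,dy\,dt\le\frac{13^d}{\delta}\,\tau\|g\|_{L^1}.
\]

\emph{Step 3: the Lipschitz estimate.} Let $x,x'\notin\Sigma$ be distinct, and choose $R$ with $R/2<|x-x'|\le R$. By~\eqref{eq_tube} and~\eqref{eq_tele},
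\[
|\varphi^r_t(x)-\varphi^r_t(x')|\le\tfrac54R+R\le5|x-x'|\qquad\text{for }r\le R,\ t\in[0,\tau].
\]
By~\eqref{eq_tele}, for $x\notin\Sigma$ the curves $t\mapsto\varphi^r_t(x)$ converge uniformly on $[0,\tau]$ as $r\to0$. Since $\varphi^r_t\to\varphi_t$ locally in measure, the limit is $t\mapsto\varphi_t(x)$ for a.e.\ such $x$. So, after adding a nullset to $\Sigma$, every $\varphi_t$ with $t\in[0,\tau]$ is $5$-Lipschitz outside $\Sigma$.

Let $n:=\lceil T/\tau\rceil$, and let $G$ be the set of $x$ with $\varphi_{j\tau}(x)\notin\Sigma$ for $j=0,\ldots,n-1$. Remove from $G$ a nullset so that the ODE and the identities $\varphi_{j\tau+t}=\varphi_t\circ\varphi_{j\tau}$ hold on $G$ for all $t$. Then $\varphi_t$ is Lipschitz on $G$ with constant $L:=5^n$ for all $t\in[0,T]$. It is Lipschitz in $t$ because $X$ is bounded. By the compression bound and Step~2,
\[
\Ld(\R^d\setminus G)\le Cn\,\Ld(\Sigma)\le C\,13^d\delta^{-1}(T+\delta)\,\|(|DX|-\lambda)^+\|_{L^1}.
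\]
The right side tends to $0$ as $\lambda\to\infty$. This proves the first assertion.

\emph{Step 4: the differential.} Fix $G$ as above and a unit vector $e$. For $h>0$ and $x\in G_h:=G\cap(G-he)$, the quotient $z_h(t):=(\varphi_t(x+he)-\varphi_t(x))/h$ satisfies $|z_h|\le L$ and $z_h(0)=e$. Write $\dot z_h=DX(\varphi_t(x))z_h+\varrho_h$. Comparing $X$ with $X^h$, we get
\[
|\varrho_h|\le\alpha_h(\varphi_t(x))+\alpha_h(\varphi_t(x+he))+L\beta_h(\varphi_t(x)),
\]
where $\alpha_h:=|X-X^h|/h$ and
\[
\beta_h(y):=\sup_{|y'-y|\le Lh}|DX^h(y')-DX(y)|\le C_L\fint_{B_{(L+1)h}(y)}|DX-DX(y)|.
\]
Both $\alpha_h$ and $\beta_h$ tend to $0$ in $L^1(\R^d)$, by continuity of translations of $DX$ in $L^1$; for $\alpha_h$ we also use that $\eta$ is even. By the compression bound, $\int_{G_h}\int_0^T|\varrho_h|\,dt\,dx\to0$. Along a suitable sequence $h\to0$, a.e.\ $x\in G$ lies eventually in $G_h$ and has $\int_0^T|\varrho_h|\,dt\to0$. Gronwall's lemma then gives $z_h(t)\to M(t,x)e$ for all $t\in[0,T]$. Hence the differential of any Lipschitz extension of $\varphi_t|_G$ equals $M(t,\cdot)$ a.e.\ on $G$.
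\end{proof}

\end{document}
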